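# A Rate–Distortion Law for State Diversity in Offline Behavior Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline behavior distillation (OBD) judges a policy by its loss on states fixed in advance, and diverse states can serve this purpose better than high-quality ones. We determine how much diversity is needed and where it should be placed. For Lipschitz students and a linear closed loop, we define a *diversity rate* $R$ by a convex program and show that it equals a worst-case Gaussian rate–distortion function. For $m$ copies of any such system, the best training distribution amplifies the loss by $e^{mR+o(m)}$ at deployment. The smallest expert-labeled dataset that is safe for every student fitting it also has size $e^{mR+o(m)}$. Above this size, a suitable dataset keeps errors proportional to the fitting tolerance forever. Below it, every dataset admits a student that fits arbitrarily well and still fails. The optimal distribution is explicit, and its guarantee extends to nonlinear stochastic systems. We also find the exact exponent of state density weighting on Gaussian data, which can exceed $R$ by an arbitrary amount.

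## 1 Introduction

Offline behavior distillation replaces a large offline reinforcement learning (RL) dataset with a few state–action pairs from which a policy can be cloned quickly [1]. The cloned policy, or *student*, is scored against an expert on a fixed distribution of states. Lei, Cheng and Tao [2] found that this distribution matters in an unexpected way: high-quality states are better at small loss, and diverse states are better at large loss. They bounded the return in terms of errors on *pivotal* states, which the expert visits, and on *surrounding* states, which it does not. They then proposed state density weighting (SDW), which weights a state of density $d(s)$ by $d(s)^{-\tau}$.

Their bound takes the surrounding error as an input. It does not say which data make that error small, or how small a distilled dataset can be. In this paper we optimize over *all* state distributions and *all* finite sets of expert-labeled states. Since distilled data are meant to transfer across architectures, we assume only that the student's error is bounded and Lipschitz.

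Both problems have the same answer. A state in the dataset constrains the student in a ball around it. A student can drift away from the expert only along a trajectory that avoids these balls, so a good dataset is a lossy code for the deviations that can sustain themselves. We compute the rate of the best such code. For the converse, we build a single stationary policy that starts at the expert's state and escapes through a cone of exponentially small training mass.

Our contributions are as follows.

- We find the exact exponent of the least loss amplification and of the least dataset size for products of any stable linear closed loop (Theorem 2). A weaker converse holds without taking products (Theorem 3).
- We give a distribution that attains this exponent, with an explicit guarantee for nonlinear stochastic systems (Theorem 1).
- For Gaussian data, we prove the quality–diversity reversal and determine how $\tau$ should scale with the loss (Proposition 1). We also compute the best exponent that any density weighting can reach (Theorem 4).

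## 2 Related Works

**Behavior Distillation.** Dataset distillation [3] was brought to control in [1, 4]. The guarantees in [1, 2] relate the return to errors of the student. They do not give an optimal state distribution or a lower bound on dataset size.

**Compounding Error.** Cloning on expert states can lose a factor quadratic in the horizon [5]. Remedies include interaction [6], noise injection [7] and derivative matching [8]. The closest results to ours concern continuous control. Simchowitz et al. [9] prove exponential compounding for learners restricted to expert data, and a positive result for well-spread demonstrations. Zhang et al. [10] show that isotropic action noise prevents exponential compounding for smooth systems and policies, and that only directions excited by the actions need coverage. Smoothness excludes ReLU students, and Lipschitz continuity alone does not prevent compounding [11]. Offline and on-policy imitation have also been separated under noisy expert labels [12]. To our knowledge, no earlier work finds the exact exponent of the best offline data for a given system.

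**Source Coding and Robust Control.** Reverse water-filling is classical [13]. Our ball estimates adapt the tilting arguments used for mismatched Gaussian codebooks [14, 15] and for pointwise converses [16]. We close the feedback loop by the small-gain argument [17], and our use of worst-case sinusoids follows the usual proof of its necessity. Logarithmically spaced scales and their link to $H_\infty$ norms appear in quantized feedback [18, 19], where the designer chooses the controller. Sharf [20] uses covers at relative precision to estimate the gain of a Lipschitz operator. Wendel et al. [21] apply rate–distortion theory to the noise-driven increments of a linear system. In our problem the source is generated in closed loop, by a student chosen after the codebook.

## 3 Preliminaries

**Reinforcement Learning.** We consider an episodic Markov decision process $s_{t+1}=f(s_t,a_t,w_t)$ with $s_t\in\mathbb R^n$, $a_t\in\mathbb R^p$ and horizon $T$. The initial state and the noise $w_t$ do not depend on the policy. Policies are deterministic. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|y|_M=|M^{1/2}y|$.

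**Students.** Fix an expert $\pi^*$. The error of a student $\pi$ is $\Delta=\pi-\pi^*$. The class $\Pi_L$ consists of the students for which $\Delta$ is $L$-Lipschitz and $|\Delta|\le1$. Run $\pi$ and $\pi^*$ with the same initial state and noise, obtaining $s_t$ and $s_t^*$. Put $y_t=s_t-s_t^*$ and $u_t=\Delta(s_t)$. The *deployment error* is
$$\mathcal E_T(\pi)=\frac1T\sum_{t=1}^T\mathbb E|u_t|^2 .$$
For a linear–quadratic problem with the Riccati terminal cost and its optimal expert, $T\mathcal E_T$ is exactly the lost return, in suitable action coordinates.

**Linear Closed Loops.** The closed loop is *linear* if $s_1=0$ and
$$f(s,\pi^*(s)+u,w)=As+Bu,$$
where $A$ has spectral radius less than one. The uncontrolled system may be unstable. Here $s_t^*=0$ and $y_t=s_t$. We write $G(z)=(zI-A)^{-1}B$.

The *$m$-fold system* obeys the same equation with states in $\mathbb R^{n\times m}$ and actions in $\mathbb R^{p\times m}$. A student may couple the columns arbitrarily. The number $m$ plays the role of the block length in coding theory.

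### 3.1 Offline Behavior Distillation

The policy-based objectives of [1, 2] are weighted squared errors against $\pi^*$. Absorbing nonnegative weights into a probability distribution $\mu$, we write the loss and the worst deployment error it permits as
$$\mathcal H_\mu(\pi)=\mathbb E_{s\sim\mu}|\Delta(s)|^2,\qquad \mathcal G_T(\mu,\epsilon)=\sup\{\mathcal E_T(\pi):\pi\in\Pi_L,\ \mathcal H_\mu(\pi)\le\epsilon\}.$$
On the student's own states, loss and deployment error coincide. Thus $\inf_\mu\mathcal G_T(\mu,\epsilon)/\epsilon$ is the cost of fixing the states in advance.

A student *$\delta$-fits* a finite set $\mathcal D$ of states if $|\Delta|\le\delta$ on $\mathcal D$. These states may be synthetic, and their labels are the expert's actions.

## 4 How Much State Diversity?

Suppose the data force $|\Delta(s_t^*+y)|$ to be at most about $L|y|_M$ for some $M\preceq I$. The following condition says that errors of this size cannot amplify themselves.

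**Definition 1.** A matrix $0\prec M\preceq I$ *certifies level $L$* if, for every policy and horizon,
$$L^2\sum_{t\le T}\mathbb E|y_t|_M^2\le\sum_{t\le T}\mathbb E|u_t|^2 .$$
Its *cost* is $h(M)=\frac12\log\det M^{-1}$.

If the expert's closed loop has finite incremental $\ell_2$ gain, a small multiple of $I$ is a certificate. This covers the exponentially stable experts of [9, 10]. For a linear closed loop, with or without additive noise, Parseval's identity shows that every member of
$$\mathcal M(L)=\Big\{0\prec M\preceq I:\ \max_{|z|=1}\|M^{1/2}G(z)\|\le 1/L\Big\}$$
certifies level $L$.

**Definition 2 (Diversity rate).** $R(L)=\min_{M\in\mathcal M(L)}h(M)$.

This program is convex. Its value is zero exactly when the small-gain condition $L\max_{|z|=1}\|G(z)\|\le1$ holds. Replacing $M$ by $M/k^2$ gives
$$R(L)\le R(kL)\le R(L)+n\log k\qquad(k\ge1).\tag{1}$$

The dual program is a coding problem. The state covariances produced by stationary action errors of unit power form the compact set
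$$\mathcal K=\operatorname{conv}\{\operatorname{Re}(gg^*):\ g=G(z)v,\ |z|=1,\ v\in\mathbb C^p,\ |v|=1\}.$$
For $\Sigma\succeq0$ with eigenvalues $\Sigma_i$, the Gaussian rate–distortion function is
$$\mathrm{RD}(\Sigma,D)=\tfrac12\sum_i\log_+(\Sigma_i/\theta),\qquad\text{where }\sum_i\min\{\Sigma_i,\theta\}=D.$$
It is zero when $\operatorname{tr}\Sigma\le D$.

**Lemma 1.** *We have $R(L)=\max_{\Sigma\in\mathcal K}\mathrm{RD}(\Sigma,L^{-2})$. If $R(L)>0$ and $M$ is optimal, then there are $\Sigma\in\mathcal K$ and $\theta>0$ such that $\operatorname{tr}(M\Sigma)=L^{-2}$ and, in a common eigenbasis, $M_i=\min\{1,\theta/\Sigma_i\}$.*

The proof is in Appendix A.1.

**Remark 1.** The rate need not grow with the state dimension. Suppose $\gamma=\max_{|z|=1}\|G(z)\|>1/L$ and $\sum_{j\ge k}\|A^jB\|\le1/(2L)$. Let $P$ be the orthogonal projection onto the range of $[B,\dots,A^{k-1}B]$. Then $(2L\gamma)^{-2}P+I-P\in\mathcal M(L)$, so $R(L)\le kp\log(2L\gamma)$.

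## 5 Theoretical Analysis

We first turn a certificate into a training distribution, and then show that no other data achieve a better exponent.

**Definition 3 (Surrounding distribution).** Let $0\prec M\preceq I$, $\eta\in(0,1]$ and $0<r_0\le r_1$. Then $Q(M,\eta,r_0,r_1)$ is the law of
$$Y=\frac{\sigma}{\sqrt{\operatorname{tr}(I-M)}}\,(M^{-1}-I)^{1/2}\xi ,$$
where $\xi$ is standard Gaussian and $\log\sigma$ is independent and uniform on $[\log(\eta r_0/4),\log(24r_1)]$. If $M=I$, we set $Y=0$.

**Lemma 2.** *Let $Y\sim Q(M,\eta,r_0,r_1)$, and put*
$$\Lambda=\log\frac{96r_1}{\eta r_0},\qquad \mathsf p=\frac{\eta}{12\Lambda}e^{-h(M)}.$$
*For $|y|_M\le r_1$ and $r=\max\{|y|_M,r_0\}$, we have $\Pr(|Y-y|\le(1+\eta)r)\ge\mathsf p$. Consequently every $L$-Lipschitz map $\Delta$ satisfies*
$$|\Delta(y)|\le(1+\eta)L|y|_M+2Lr_0+\big(\mathbb E|\Delta(Y)|^2/\mathsf p\big)^{1/2}.\tag{2}$$

*Proof.* The case $M=I$ is immediate. Otherwise we use two Gaussian facts.

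First, a centered Gaussian vector $\zeta$ with $\mathbb E|\zeta|^2=1$ satisfies
$$\Pr(|\zeta|>2)\le\tfrac14,\qquad \Pr(|\zeta|<\tfrac18)\le e^{1/2}\,\mathbb Ee^{-32|\zeta|^2}\le\sqrt{e/65}<\tfrac14.\tag{3}$$

Second, let $Y_\theta\sim N(0,\theta(M^{-1}-I))$. Completing the square in each eigendirection gives
$$\mathbb Ee^{-|y-Y_\theta|^2/2\theta}=e^{-h(M)-|y|_M^2/2\theta}.$$
Under the law tilted by this integrand, $y-Y_\theta\sim N(My,\theta(I-M))$. Hence, with $V=|My+\sqrt\theta(I-M)^{1/2}\xi|$, every $\varphi\ge0$ satisfies
$$\mathbb E\varphi(|y-Y_\theta|)=e^{-h(M)}\,\mathbb E\big[\varphi(V)\,e^{(V^2-|y|_M^2)/2\theta}\big].\tag{4}$$

Apply (4) conditionally on $\sigma$, with $\theta=\sigma^2/\operatorname{tr}(I-M)$. Then $V=V_\sigma=|My+\sigma\zeta|$ with $\zeta$ as in (3), and
$$\Pr(|Y-y|\le(1+\eta)r)\ge e^{-h(M)}\Pr(r\le V_\sigma\le(1+\eta)r).$$

Fix $\zeta$ with $b=|\zeta|\in[1/8,2]$, an event of probability at least $1/2$. Since $|My|\le r$, there is a largest $\sigma_0\ge0$ with $V_{\sigma_0}\le r$, and $\sigma_0b\le2r$. On the interval
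$$[\sigma_0+\eta r/(2b),\ \sigma_0+\eta r/b]$$
we have $r\le V_\sigma\le(1+\eta)r$. This interval lies in $[\eta r_0/4,24r_1]$. It has length $\eta r/(2b)$ and right endpoint at most $3r/b$, so its logarithmic length is at least $\eta/6$. This proves the probability bound.

On the event $|Y-y|\le(1+\eta)r$ we have $|\Delta(Y)|\ge|\Delta(y)|-(1+\eta)Lr$, which gives (2). ∎

**Theorem 1.** *Consider any system, possibly nonlinear and stochastic. Let $\eta,\delta\in(0,1]$, and let $M$ certify level $(1+3\eta)L$. Let $\mu$ be the law of $s_t^*+Y$, where $t$ is uniform on $\{1,\dots,T\}$ and $Y\sim Q(M,\eta,\delta/L,1/L)$ is independent. Then every $\pi\in\Pi_L$ satisfies*
$$\mathcal E_T(\pi)\le\frac{96}{\eta^3}\log\Big(\frac{96}{\eta\delta}\Big)\,e^{h(M)}\,\mathcal H_\mu(\pi)+\frac{32\delta^2}{\eta^2}.$$

*Proof.* Let $\ell(s)=\mathbb E|\Delta(s+Y)|^2$. We claim that
$$|u_t|\le(1+\eta)L|y_t|_M+2\delta+\sqrt{\ell(s_t^*)/\mathsf p}.$$
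If $L|y_t|_M\le1$, this is (2) applied to $\Delta(s_t^*+\cdot)$. Otherwise it follows from $|u_t|\le1$. Take the $L^2$ norm over time and noise. The certificate gives
$$\sqrt{\mathcal E_T}\le\frac{1+\eta}{1+3\eta}\sqrt{\mathcal E_T}+2\delta+\sqrt{\mathcal H_\mu/\mathsf p}.$$
Thus $\sqrt{\mathcal E_T}\le\frac2\eta\big(2\delta+\sqrt{\mathcal H_\mu/\mathsf p}\big)$, and squaring finishes the proof. ∎

Neither the horizon nor the dimension enters this bound except through $h(M)$. The factor $e^{h(M)}$ turns out to be the true cost.

**Theorem 2 (Main Theorem).** *Fix a linear closed loop with $R=R(L)>0$, and let $\nu>0$. There are $C$ and $m_0$, depending only on $A,B,L,\nu$, such that the following hold for the $m$-fold system whenever $m\ge m_0$.*

*(a) For all $\epsilon\in(0,1]$ and $T\ge Cm$,*
$$\tfrac18\min\{1,e^{m(R-\nu)}\epsilon\}\ \le\ \inf_\mu\mathcal G_T(\mu,\epsilon)\ \le\ e^{m(R+\nu)}\epsilon .$$

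*(b) For every $\delta\in(0,1)$ there is a set $\mathcal D$ of at most $e^{m(R+\nu)}$ states such that every $\pi\in\Pi_L$ that $\delta$-fits $\mathcal D$ has $|u_t|\le C\delta$ for all $t$.*

*(c) For every $\delta\in(0,1)$ and every set $\mathcal D$ of at most $e^{m(R-\nu)}$ states, some $\pi\in\Pi_L$ $\delta$-fits $\mathcal D$ and has $|u_t|\ge1/2$ for all $t\ge C\log(2/\delta)$.*

The lower bounds rest on two lemmas, proved in Appendices A.2 and A.3. Given $\Sigma\succeq0$, a radius $r$, and $\Xi\in\mathbb R^{q\times m}$ with orthonormal rows, define
$$\mathcal Z=\{Z\in\mathbb R^{n\times q}:ZZ^\top=\Sigma\},\qquad \mathcal C_\Xi=\{Y:\ |Y/\alpha-Z\Xi|\le r\text{ for some }\alpha>0,\ Z\in\mathcal Z\}.$$
The set $\mathcal C_\Xi$ is a cone in $\mathbb R^{n\times m}$.

**Lemma 3 (Escape through a cone).** *Let $L_0<L$, $M\in\mathcal M(L_0)$ and $\Sigma\in\mathcal K$ with $\operatorname{tr}(M\Sigma)=L_0^{-2}$. There are $q$, $C$ and $r<1/L_0$ with the following property. For every $m\ge q$, every $\Xi$ and every $\delta\in(0,1)$, some $\pi\in\Pi_L$ satisfies:*

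1. *$|\Delta|\le\delta$ outside $\mathcal C_\Xi$, and $\Delta(Y)=0$ for $|Y|\ge C$;*
2. *$|u_t|\ge1/2$ for all $t\ge C\log(2/\delta)$.*

Every $Z\in\mathcal Z$ has $|Z\Xi|\ge|Z\Xi|_M=1/L_0>r$, so $0\notin\mathcal C_\Xi$.

**Lemma 4 (The cone is small).** *In the setting of Lemma 3, we have $\Pr(Y\in\mathcal C_\Xi)\le Ce^{-mh(M)}$ for all large $m$ in each of the following cases. The constants do not depend on $m$, $Y$ or $\Xi$.*

1. *The pair $(M,\Sigma)$ comes from Lemma 1 at level $L_0$, $Y$ is fixed, and $\Xi$ is uniformly random.*
2. *$M=(I+cS)^{-1}$ with $c>0$ and $S\succ0$, $\Xi$ is fixed, and $Y$ has independent $N(0,S)$ columns.*

*Proof of Theorem 2.* **Upper bounds.** Choose $\eta\in(0,1]$ with $n\log(1+3\eta)\le\nu/2$, and let $M$ be optimal at level $(1+3\eta)L$. Acting on all $m$ columns, it has cost $mh(M)\le m(R+\nu/2)$ by (1). By continuity there is $\rho<1$, larger than the spectral radius of $A$, such that
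$$\|M^{1/2}G(z)\|\le\frac1{(1+2\eta)L}\qquad\text{for }|z|=\rho.$$
Put $K=9/(\eta\sqrt{1-\rho^2})$. We claim, for any $\delta>0$, that the condition
$$|\Delta(y)|\le(1+\eta)L|y|_M+3\delta\qquad\text{whenever }L|y|_M\le K\delta\tag{5}$$
implies $|u_t|\le K\delta$ for all $t$.

Suppose $L|y_t|_M\le K\delta$ for $t\le k$, which holds for $k=1$. Let $W^2=\sum_{t\le k}\rho^{2(k-t)}|u_t|^2$. The map from $\rho^{-t}u_t$ to $\rho^{-t}y_t$ is strictly causal with transfer function $G(\rho z)$. Parseval's identity gives
$$(1+2\eta)^2L^2\sum_{t\le k+1}\rho^{2(k-t)}|y_t|_M^2\le W^2 .$$
Together with (5), this yields
$$W\le\frac{1+\eta}{1+2\eta}W+\frac{3\delta}{\sqrt{1-\rho^2}},$$
so $W\le K\delta$. Both $|u_k|$ and $L|y_{k+1}|_M$ are at most $W$, and the claim follows by induction.

Now let $Q$ be the surrounding distribution on $\mathbb R^{n\times m}$ with $r_0=\delta/L$ and $r_1=K\delta/L$. Its covering probability is $\mathsf p=ce^{-mh(M)}$, where $c>0$ is independent of $m$ and $\delta$.

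For (a), take $\delta=\sqrt{\epsilon/\mathsf p}$ and $\mu=Q$. Then (2) implies (5), so $\mathcal E_T\le K^2\epsilon/\mathsf p$.

For (b), we use the net theorem [22]: for any probability measure on $\mathbb R^N$, some set of $O((N/\mathsf p)\log(N/\mathsf p))$ points meets every closed ball of measure at least $\mathsf p$. Let $\mathcal D$ be such a set for $Q$. By Lemma 2, each $y$ in (5) is within $(1+\eta)\max\{|y|_M,\delta/L\}$ of $\mathcal D$, so a $\delta$-fit implies (5). In both cases the remaining factors are at most $e^{m\nu/2}$ for large $m$.

**Lower bounds.** By (1), choose $L_0<L$ with $R(L_0)>\max\{0,R-\nu/2\}$. Take $(M,\Sigma)$ from Lemma 1 at level $L_0$.

For (c), Lemma 4 shows that the expected number of points of $\mathcal D$ in $\mathcal C_\Xi$ is at most $Ce^{-m\nu/2}<1$. Choose a cone that misses $\mathcal D$ and apply Lemma 3.

For (a), fix $\mu$. Averaging Lemma 4 over $Y\sim\mu$ gives a $\Xi$ with $\mu(\mathcal C_\Xi)\le Ce^{-mR(L_0)}$. Take $\Delta$ from Lemma 3 with $\delta=e^{-mR(L_0)/2}$, and rescale it to
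$$\Delta_\varrho(y)=\varrho\,\Delta(y/\varrho),\qquad \varrho^2=\min\{1,e^{m(R-\nu)}\epsilon\}.$$
Rescaling preserves the Lipschitz constant and the cone, and multiplies the trajectory by $\varrho$. The loss is at most $\varrho^2(\delta^2+\mu(\mathcal C_\Xi))\le\epsilon$ for large $m$. After $O(m)$ steps we have $|u_t|\ge\varrho/2$, so $\mathcal E_T\ge\varrho^2/8$ for $T\ge Cm$. ∎

The rate also governs a single system, up to a logarithmic change in $L$. Here we allow time-dependent students $\pi=(\pi_t)$ with each $\pi_t\in\Pi_L$, data $\mu=(\mu_t)$, and loss $\mathcal H_\mu=\frac1T\sum_t\mathcal H_{\mu_t}(\pi_t)$. Theorem 1 holds in this setting with the same proof.

**Theorem 3.** *Fix a linear closed loop with $B\ne0$. Let $t_1=\lceil L\sum_{j\ge1}j\|A^{j-1}B\|\rceil$, let $T\ge t_1(1+R(L))$, and put $k=1+\sqrt{2\log(8T)}$. For every $\mu$, some time-dependent student satisfies*
$$\mathcal E_T(\pi)\ge\max\Big\{\frac{e^{R(L/(4k))}}{192k^2}\,\mathcal H_\mu(\pi),\ \frac1{64k^2T}\Big\}.$$

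The proof is in Appendix A.4.

**Effect of the Loss.** The optimal distribution in Theorem 2 has spread proportional to $\sqrt\epsilon$, so a larger loss calls for wider data. Gaussian datasets show the same effect. Let $\mu_\sigma$ have independent $N(0,\sigma^2S)$ columns, where $S\succ0$ and $0<\sigma\le1$. Write $\mathcal G_\infty=\sup_T\mathcal G_T$.

**Proposition 1.** *Suppose $R(L)>0$. Fix a sufficiently large $m$ and put $N=nm$. With constants independent of $\sigma$ and $\epsilon$,*
$$\mathcal G_\infty(\mu_\sigma,\epsilon)\asymp\epsilon^{\frac2{N+2}}\sigma^{\frac{2N}{N+2}}\ \text{ if }\epsilon\le c\sigma^2,\qquad \mathcal G_\infty(\mu_\sigma,\epsilon)\ge\tfrac18\ \text{ if }\epsilon\ge C\sigma^2 .$$

The proof is in Appendix A.5. Take $\sigma_1\ll\sigma_2\ll1$. The narrow dataset is better when $\epsilon\le c\sigma_1^2$, and the wide one is better when $C\sigma_1^2\le\epsilon\le c\sigma_2^2$. This is the reversal observed in [2].

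The weight $d^{-\tau}$ turns $\mu_{\sigma_0}$ into $\mu_\sigma$ with $\sigma^2=\sigma_0^2/(1-\tau)$. For $c\sigma_0^2\le\epsilon\le c$, the choice
$$\tau=1-c\sigma_0^2/\epsilon$$
gives deployment error $O(\epsilon)$. A constant $\Delta$ shows that this order is optimal. Within this model, it answers the question in [2] of how to select $\tau$.

## 6 Water-Filled OBD

OBD already extracts an expert and uses it to relabel states. The same expert can label perturbed states, which gives the following procedure.

> **Algorithm 1: Water-filled OBD**
>
> **Input:** expert $\pi^*$, samples of its states, closed loop $(A,B)$, parameters $L,\eta,\delta$.
>
> 1. Minimize $h(M)$ over $\mathcal M((1+3\eta)L)$. For a nonlinear system, use any certificate at this level.
> 2. At each outer step of OBD, add independent draws from $Q(M,\eta,\delta/L,1/L)$ to a batch of expert states.
> 3. Label the batch with $\pi^*$. Update the synthetic dataset to reduce the student's squared error on the batch.
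>
> **Output:** the synthetic dataset.

Theorem 1 applies to any resulting student in $\Pi_L$, at whatever population loss the optimization reaches. By Lemma 1, the perturbation has covariance proportional to $(\Sigma-\theta I)_+$. Directions below the water level $\theta$ receive no perturbation.

### 6.1 Comparison with Density Weighting

Suppose the original data have density $d$, with independent $N(0,S)$ columns and $S\succ0$. For a controllable system, this includes the stationary law of the expert under white Gaussian action noise. Define
$$R_S(L)=\min\{h(M):\ M=(I+cS)^{-1}\in\mathcal M(L),\ c\ge0\}\ \ge\ R(L).$$

**Theorem 4.** *Suppose $R(L)>0$. Restrict the infimum in Theorem 2(a) to distributions $\mu(s)\propto w(d(s))\,d(s)$, where $w\ge0$ is arbitrary. Then Theorem 2(a) holds with $R_S(L)$ in place of $R$, and with constants that also depend on $S$.*

*Proof.* Let $c(L)$ be the least feasible $c$. For $k\ge1$,
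$$c(L)\le c(kL)\le k^2c(L)+(k^2-1)/\lambda_{\min}(S),$$
so $R_S$ is continuous in $L$.

For $M=(I+cS)^{-1}$, the surrounding distribution is a scale mixture of $d$. Its density depends only on $|S^{-1/2}s|$, and hence only on $d(s)$. The proof of the upper bound therefore applies with this $M$.

For the lower bound, take $L_0<L$ close to $L$ and $M=(I+c(L_0)S)^{-1}$. Since $c(L_0)>0$ is minimal, some $\Sigma\in\mathcal K$ has $\operatorname{tr}(M\Sigma)=L_0^{-2}$. Under $d$, the ray through $s$ is independent of $|S^{-1/2}s|$. Every density weighting thus gives a cone the same mass as $d$ does. Lemma 3 and case 2 of Lemma 4 now finish the proof as before. ∎

Density weighting can therefore correct the scale of Gaussian data but not its shape. The difference can be large. Let $L>1$ and $0<\rho<1$, and take
$$A=\operatorname{diag}(\rho,0,\dots,0),\qquad B=\operatorname{diag}(1-\rho,1/L,\dots,1/L).$$
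Every feasible $M$ has $M_{11}\le L^{-2}$, and for diagonal $0\prec M\preceq I$ this condition is sufficient. White action noise gives $S=\operatorname{diag}(\frac{1-\rho}{1+\rho},L^{-2},\dots,L^{-2})$. The resulting exponents are as follows.

| Data | Exponent |
|---|---|
| Water-filled | $\log L$ |
| Isotropic state noise, best density weighting | $n\log L$ |
| White action noise, best density weighting | $\log L+\frac{n-1}2\log\big(1+(1-L^{-2})\frac{1+\rho}{1-\rho}\big)$ |

The last exponent is unbounded as $\rho\to1$, already for $n=2$.

## 7 Discussion and Limitation

**Discussion.** Useful diversity is determined by the closed loop. Spreading data in directions that cannot sustain an error takes mass away from the directions that can. Theorem 2 also shows that positive results such as [10] need an assumption beyond Lipschitz continuity. Once the small-gain condition fails, no offline distribution gives amplification polynomial in the dimension and the horizon for all Lipschitz students.

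**Limitations.** The exact exponents concern products of noise-free linear closed loops. For nonlinear or noisy systems we prove only the upper bound. The lower bounds describe what loss or fit can guarantee over all of $\Pi_L$. A particular architecture may do better, as may synthetic labels tuned to one learner. Algorithm 1 needs a certificate and an expert that remains stabilizing away from its own states, which an offline RL policy may not be. We report no experiments.

## 8 Conclusion

For products of linear closed loops, one rate–distortion quantity determines both the least amplification of the distillation loss and the least size of a dataset that is safe for all Lipschitz students. The optimal data surround the expert's states at several scales, with a shape given by reverse water-filling. Their spread must grow with the loss, which accounts for the reversal between quality and diversity. Finding the exact rate under process noise remains open.

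## Appendix A: Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

The frequency constraint is $\max_{\Sigma\in\mathcal K}\operatorname{tr}(M\Sigma)\le L^{-2}$. A minimizer exists because $h$ diverges at singular matrices. Small multiples of $I$ are strictly feasible, so the Karush–Kuhn–Tucker conditions hold.

Suppose $R(L)>0$. The multiplier of the frequency constraint is then positive, since otherwise $M=I$. Write it as $1/(2\theta)$. The subgradients of the constraint are its maximizers in $\mathcal K$. So for some $\Sigma\in\mathcal K$ and $P\succeq0$,
$$M^{-1}=\Sigma/\theta+P,\qquad P(I-M)=0,\qquad\operatorname{tr}(M\Sigma)=L^{-2}.$$
Hence $M$, $P$ and $\Sigma$ commute. If $M_i<1$, then $P_i=0$ and $M_i=\theta/\Sigma_i$. If $M_i=1$, then $\Sigma_i\le\theta$. This gives the stated form of $M$ and shows that $h(M)=\mathrm{RD}(\Sigma,L^{-2})$.

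For any $\Sigma'\in\mathcal K$, the same argument shows that the program with $\mathcal K$ replaced by $\{\Sigma'\}$ has value $\mathrm{RD}(\Sigma',L^{-2})$. It has fewer constraints, so this value is at most $R(L)$. This also covers the case $R(L)=0$. ∎

### A.2 Proof of Lemma 3

Put $\beta=(1/L_0-1/L)/3$ and $r=1/L_0-\beta=1/L+2\beta$. We build a trajectory in a fixed number of columns along which the input is an $L$-Lipschitz function of the state.

**Step 1: a steady oscillation.** Write
$$\Sigma=\sum_{k=1}^{k_0}p_k\operatorname{Re}(g_kg_k^*),\qquad g_k=G(z_k)v_k,$$
with $|z_k|=|v_k|=1$, $p_k>0$ and $\sum_kp_k=1$. Each $|g_k|_M^2$ is at most $L_0^{-2}$, and their weighted average equals $L_0^{-2}$. Hence $|g_k|\ge|g_k|_M=1/L_0$.

For $t\in\mathbb Z$, let $\bar U_t$ have the $2k_0$ columns $\sqrt{p_k}\operatorname{Re}(z_k^tv_k)$ and $\sqrt{p_k}\operatorname{Im}(z_k^tv_k)$. Define $\bar X_t$ in the same way from $g_k$. Then
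$$\bar X_t=\sum_{j\ge1}A^{j-1}B\bar U_{t-j},\qquad|\bar U_t|=1,\qquad\bar X_t\bar X_t^\top=\Sigma.\tag{6}$$
For real $\alpha,\alpha'$,
$$|\alpha\bar X_t-\alpha'\bar X_{t'}|^2=\sum_kp_k|\alpha z_k^t-\alpha'z_k^{t'}|^2|g_k|^2\ge L_0^{-2}|\alpha\bar U_t-\alpha'\bar U_{t'}|^2.\tag{7}$$

**Step 2: slow growth.** Choose $\lambda>1$ with $\sum_{j\ge1}\|A^{j-1}B\|(\lambda^j-1)\le\beta$. Define
$$\alpha_t=\frac1{1+\lambda^{-t}},\qquad U_t=\alpha_t\bar U_t,\qquad X_t=\sum_{j\ge1}A^{j-1}BU_{t-j}.$$
Then $\alpha_{t-j}-\alpha_t=\psi_j(\alpha_t)$, where
$$\psi_j(\alpha)=\frac{\alpha}{\alpha+\lambda^j(1-\alpha)}-\alpha.$$
We have $\psi_j(0)=0$ and $|\psi_j'|\le\lambda^j-1$ on $[0,1]$. For real $b,b'$,
$$|b\bar U_{t-j}-b'\bar U_{t'-j}|^2=(b-b')^2+bb'|\bar U_t-\bar U_{t'}|^2 .$$
It follows that
$$|\psi_j(\alpha_t)\bar U_{t-j}-\psi_j(\alpha_{t'})\bar U_{t'-j}|\le(\lambda^j-1)|U_t-U_{t'}|.$$
Summing over $j$, the remainder $D_t=X_t-\alpha_t\bar X_t$ satisfies $|D_t|\le\beta\alpha_t$ and $|D_t-D_{t'}|\le\beta|U_t-U_{t'}|$. By (7),
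$$|X_t-X_{t'}|\ge r|U_t-U_{t'}|,\qquad|X_t|\ge r|U_t|.\tag{8}$$

This trajectory leaves the origin only at $t=-\infty$. To start it in finite time, we add a column that separates the first few states.

**Step 3: a clock.** Take a unit vector $b$ with $g=Bb\ne0$, and let $A_\kappa=A+\kappa gg^\top$. The subspace $E=\operatorname{span}\{A^jg:j\ge0\}$ is invariant under $A_\kappa$ and has $g$ as a cyclic vector. If $A_\kappa^tg=0$ for some $t$, then $A_\kappa|_E$ is nilpotent, so $\operatorname{tr}(A|_E)+\kappa|g|^2=0$. This happens for at most one $\kappa$. Choose a different $\kappa$, small enough that $A_\kappa$ is stable and $|\kappa||g|\le L/2$.

Let $c_1=0$, and define
$$b_t=(1+\kappa g^\top c_t)\,b,\qquad c_{t+1}=Ac_t+Bb_t=A_\kappa c_t+g.$$
Both sequences converge, and $|b_t-b_{t'}|\le\frac L2|c_t-c_{t'}|$. The points $c_t$ and their limit are all distinct. Otherwise the convergent orbit would be eventually periodic, hence eventually constant, although $c_{t+1}-c_t=A_\kappa^{t-1}g\ne0$. Therefore
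$$c_*=\min_{t'\le n}\ \inf_{t\ne t'}|c_t-c_{t'}|>0.$$

**Step 4: starting from the origin.** Let $t_0$ be a positive integer, chosen below, and put $\alpha_*=\alpha_{-t_0}$. Constants in this step do not depend on $t_0$.

The columns of $X_{-t_0}$ lie in the range of $[B,\dots,A^{n-1}B]$, and $|X_{-t_0}|\le C\alpha_*$. So there are inputs $U_1',\dots,U_n'$ that steer $X_1'=0$ to $X'_{n+1}=X_{-t_0}$, with all inputs and states of norm at most $C\alpha_*$. For $t>n$, put $i(t)=t-n-1-t_0$ and $(X_t',U_t')=(X_{i(t)},U_{i(t)})$.

For $t'\le n$ and any $t$, the second inequality in (8) gives
$$|U'_t-U'_{t'}|\le|X'_t-X'_{t'}|/r+C\alpha_*.$$
Since $1/r<L$, there is a constant $C_0$ with
$$|U'_t-U'_{t'}|^2\le L^2|X'_t-X'_{t'}|^2+C_0\alpha_*^2 .$$
Choose $\gamma>0$ by $\frac34L^2c_*^2\gamma^2=C_0\alpha_*^2$. Append the clock:
$$\hat X_t=[X_t',\gamma c_t],\qquad\hat U_t=[U_t',\gamma b_t].$$
These matrices have $q=2k_0+1$ columns, and
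$$|\hat U_t-\hat U_{t'}|\le L|\hat X_t-\hat X_{t'}|\qquad\text{for all }t,t'\ge1.\tag{9}$$
Indeed, for $t,t'>n$ each block satisfies the inequality. For distinct times with $t'\le n$, the clock block has slack at least $\frac34L^2c_*^2\gamma^2$ in the squared inequality, which pays for $C_0\alpha_*^2$.

For $t>n$, let $Z_t=[\bar X_{i(t)},0]\in\mathcal Z$. Then $\alpha_{i(t)}\le|\hat U_t|\le\alpha_{i(t)}+C\alpha_*$, and
$$|\hat X_t-\alpha_{i(t)}Z_t|+|\hat U_t|/L\le(r-\beta)\alpha_{i(t)}+C\alpha_*.\tag{10}$$
Call $t>n$ *late* if the right side of (10) is at most $r\alpha_{i(t)}$. At all other times $t\ge1$ we have $|\hat U_t|\le C\alpha_*$. Choose $t_0=O(\log(2/\delta))$ so that $|\hat U_t|\le\delta/2$ at these other times, and $|\hat U_t|\le4/3$ at all times.

**Step 5: the student.** Put $x_t=\frac34\hat X_t\Xi$ and $u_t=\frac34\hat U_t\Xi$. This is a trajectory of the $m$-fold system with $x_1=0$. Multiplication by $\Xi$ preserves norms.

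Let $O_t$ be the open ball of radius $|u_t|/L$ around $x_t$. Set $\Delta(x_t)=u_t$, and set $\Delta=0$ outside $\bigcup_tO_t$. By (9) and the choice of radii, this partial map is well defined and $L$-Lipschitz. Kirszbraun's theorem [23] states that an $L$-Lipschitz map from a subset of a Euclidean space to another Euclidean space has an $L$-Lipschitz extension to the whole space. Extend $\Delta$ and project its values onto the unit ball, which leaves the prescribed values unchanged.

The student $\pi^*+\Delta$ lies in $\Pi_L$ and follows $(x_t)$. For late $t$, (10) gives $O_t\subseteq\mathcal C_\Xi$. On every other $O_t$ we have $|\Delta|\le2|u_t|\le\delta$. All the balls lie in a fixed bounded set, so property 1 holds. Finally, $|u_t|\ge1/2$ once $\alpha_{i(t)}\ge2/3$, which gives property 2. ∎

### A.3 Proof of Lemma 4

Let $\beta_1=(1/L_0-r)/4$ and $z=\sqrt{\operatorname{tr}\Sigma}>r$. Fix a finite $\beta_1$-net of the compact set $\mathcal Z$. If $\alpha$ witnesses $Y\in\mathcal C_\Xi$, then $z-r\le|Y|/\alpha\le z+r$.

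**Case 1.** Let $x\sim N(0,\Sigma_i)$ and $y\in\mathbb R$. Direct integration gives
$$\mathbb E\exp\frac{M_ix^2-(x-y)^2}{2\theta}=\begin{cases}\sqrt{\theta/\Sigma_i},&\Sigma_i>\theta,\\[2pt] \exp\dfrac{y^2(\Sigma_i-\theta)}{2\theta^2},&\Sigma_i\le\theta.\end{cases}$$
Both values are at most $\sqrt{M_i}$. Now let $X$ have independent $N(0,\Sigma/m)$ columns. Multiplying these bounds, with $\theta/m$ in place of $\theta$, and using Markov's inequality gives
$$\Pr(|X-Y'|\le|X|_M)\le e^{-mh(M)}\qquad\text{for every fixed }Y'.\tag{11}$$

Let $\Gamma\in\mathbb R^{q\times m}$ have independent $N(0,1/m)$ entries. Then $\Xi=(\Gamma\Gamma^\top)^{-1/2}\Gamma$ is uniform and independent of $\Gamma\Gamma^\top$. For large $m$, the event
$$F=\{\|(\Gamma\Gamma^\top)^{1/2}-I\|\le\beta_1/z\}$$
has probability at least $1/2$. On $F$ we have $|Z\Gamma-Z\Xi|\le\beta_1$ for all $Z\in\mathcal Z$.

The possible points $Y/\alpha$ lie on a fixed segment of length $2r$. Take a $\beta_1$-net of this segment. If $Y\in\mathcal C_\Xi$ and $F$ holds, then some net points $Y'$ and $Z$ satisfy
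$$|Y'-Z\Gamma|\le r+3\beta_1=1/L_0-\beta_1\le|Z\Gamma|_M .$$
The number of such pairs is bounded independently of $m$ and $Y$. By (11) with $X=Z\Gamma$, we get $\Pr(F\cap\{Y\in\mathcal C_\Xi\})\le Ce^{-mh(M)}$. Independence removes $F$ at the cost of a factor of two.

**Case 2.** Let $F$ be the event that $|S^{-1/2}Y|/\sqrt{nm}\in[1/8,2]$. By (3) it has probability at least $1/2$, and it is independent of the ray through $Y$. On $F\cap\{Y\in\mathcal C_\Xi\}$, both $|Y|/\sqrt m$ and $\sqrt m/\alpha$ lie in fixed compact subsets of $(0,\infty)$.

Discretizing $\sqrt m/\alpha$ gives a bounded number of deterministic pairs $(\alpha',Z)$, one of which satisfies
$$|Y/\alpha'-Z\Xi|\le r+2\beta_1\le|Z\Xi|_M.$$
The columns of $Y/\alpha'$ have covariance proportional to $M^{-1}-I$. By (4), each of these events has probability at most $e^{-mh(M)}$. A union bound and independence finish the proof. ∎

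### A.4 Proof of Theorem 3

Let $L_0=L/(4k)$. If $R(L_0)=0$, a constant $\Delta$ of norm one suffices. Otherwise take $\Sigma$ and $\theta$ from Lemma 1 at level $L_0$.

Let $x\sim N(0,\Sigma)$. Markov's inequality for $e^{-2|x-y|^2/\theta}$ gives, for every $y$,
$$\Pr\Big(|x-y|\le\frac1{2L_0}\Big)\le e^{1/(2\theta L_0^2)}\prod_i\Big(1+\frac{4\Sigma_i}\theta\Big)^{-1/2}\le e^{-R(L_0)}.\tag{12}$$
The last step uses $\log(1+4v)\ge\log_+v+\min\{1,v\}$ and $\sum_i\min\{\Sigma_i,\theta\}=L_0^{-2}$.

Take $\bar U_t,\bar X_t$ as in (6) and a standard Gaussian vector $\xi$. Put $\bar u_t=\bar U_t\xi$ and $\bar x_t=\bar X_t\xi$, so that $\mathbb E|\bar u_t|^2=1$ and $\bar x_t\sim N(0,\Sigma)$. Let $\alpha_t=e^{(t-T)/t_1}/k$ and $W=\sum_{t=1}^T\alpha_t^2\ge k^{-2}$. Drive the system from $x_1=0$ with $u_t=\alpha_t\bar u_t$.

For $t\ge t_1$ and $j\ge1$ we have $|\mathbf 1_{j<t}\,\alpha_{t-j}/\alpha_t-1|\le j/t_1$. Hence the Gaussian vector $x_t-\alpha_t\bar x_t$ has $L^2$ norm at most $\alpha_t/L$.

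A centered Gaussian vector with $L^2$ norm at most one exceeds norm $k$ with probability at most $e^{-(k-1)^2/2}=1/(8T)$. Together with (3), this shows that with probability at least $1/2$,
$$|u_t|\le k\alpha_t\ \ (t\le T),\qquad|x_t-\alpha_t\bar x_t|\le\frac{k\alpha_t}L\ \ (t_1\le t\le T),\qquad\sum_{t\le T}|u_t|^2\ge\frac W{64}.$$
On this event define $\Delta_t(y)=u_t(1-L|y-x_t|/|u_t|)_+$, with $\Delta_t=0$ if $u_t=0$. This student is admissible, follows $(x_t)$, and has $T\mathcal E_T\ge W/64$.

For $t\ge t_1$, $\Delta_t(y)\ne0$ implies $|y/\alpha_t-\bar x_t|\le2k/L=1/(2L_0)$. By (12), the conditional expectation of $T\mathcal H_\mu$ is at most
$$2k^2We^{-R(L_0)}+k^2\sum_{t\le t_1}\alpha_t^2\le3k^2We^{-R(L_0)}.$$
Here we used $\sum_{t\le t_1}\alpha_t^2\le e^{-2(T-t_1)/t_1}W\le e^{-R(L_0)}W$. Some realization meets this bound, which proves the theorem. ∎

### A.5 Proof of Proposition 1

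Let $\pi\in\Pi_L$ have loss at most $\epsilon$, and put $\varrho=\max_{|y|\le\sigma}|\Delta(y)|$. Then $|\Delta|\ge\varrho/2$ on a ball of radius $\min\{\varrho/(2L),\sigma\}$ around a maximizer. The density of $\mu_\sigma$ is at least $c\sigma^{-N}$ there, so
$$\epsilon\ge c\varrho^2\min\{\varrho/\sigma,1\}^N.$$
For small $\epsilon/\sigma^2$, this gives $\varrho\le C\sigma(\epsilon/\sigma^2)^{1/(N+2)}$, and hence $\varrho\sum_{j\ge0}\|A^jB\|\le\sigma$. By induction the trajectory stays in the ball of radius $\sigma$, so $\mathcal E_T\le\varrho^2$.

For the matching lower bound, take $\Delta$ from Lemma 3 as in the proof of Theorem 2. For $\varrho\le1$, its rescaling $\Delta_\varrho$ is bounded by $\varrho$ and supported in a ball of radius $C\varrho$. Its loss is therefore at most $C\varrho^2(\varrho/\sigma)^N$, while $\mathcal E_T\ge\varrho^2/8$ for large $T$. Take $\varrho=c\sigma(\epsilon/\sigma^2)^{1/(N+2)}$.

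Finally, apply Lemma 3 with $\delta=\sigma/2$. Since $0\notin\mathcal C_\Xi$, we have $|\Delta(y)|\le\sigma+L|y|$. The loss is at most $C\sigma^2$, and $\mathcal E_T\ge1/8$ for large $T$. ∎

## References

[1] S. Lei, S. Zhang and D. Tao, "Offline behavior distillation," NeurIPS, 2024.

[2] S. Lei, Z. Cheng and D. Tao, "State diversity matters in offline behavior distillation," arXiv:2512.06692, 2025.

[3] T. Wang, J.-Y. Zhu, A. Torralba and A. A. Efros, "Dataset distillation," arXiv:1811.10959, 2018.

[4] A. Lupu, C. Lu, J. Liesen, R. T. Lange and J. Foerster, "Behaviour distillation," ICLR, 2024.

[5] S. Ross and J. A. Bagnell, "Efficient reductions for imitation learning," AISTATS, 2010.

[6] S. Ross, G. Gordon and J. A. Bagnell, "A reduction of imitation learning and structured prediction to no-regret online learning," AISTATS, 2011.

[7] M. Laskey, J. Lee, R. Fox, A. Dragan and K. Goldberg, "DART: Noise injection for robust imitation learning," CoRL, 2017.

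[8] D. Pfrommer, T. Zhang, S. Tu and N. Matni, "TaSIL: Taylor series imitation learning," NeurIPS, 2022.

[9] M. Simchowitz, D. Pfrommer and A. Jadbabaie, "The pitfalls of imitation learning when actions are continuous," arXiv:2503.09722, 2025.

[10] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni and M. Simchowitz, "Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control," arXiv:2507.09061, 2025.

[11] H. Cao and T. Xie, "Understanding behavior cloning with action quantization," arXiv:2603.20538, 2026.

[12] V. Sriraman, P. Liu, D. Hsu and A. Block, "Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback," arXiv:2606.30923, 2026.

[13] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[14] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, 1997.

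[15] A. Dembo and I. Kontoyiannis, "Source coding, large deviations, and approximate pattern matching," *IEEE Trans. Inf. Theory*, 2002.

[16] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2012.

[17] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, 1966.

[18] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, 2001.

[19] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, 2005.

[20] M. Sharf, "On the sample complexity of data-driven inference of the $\mathcal L_2$-gain," arXiv:2003.00238, 2020.

[21] E. Wendel, J. Baillieul and J. Hollmann, "On the complexity of linear systems: An approach via rate distortion theory and emulating systems," arXiv:2306.02435, 2023.

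[22] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[23] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, 1934.
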